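\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\tccp}{\textit{tccp}}
\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\csltl}{\textsf{csLTL}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\QS}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Until}{\mathrel{\mathcal{U}}}
\newcommand{\Next}{\mathop{\bigcirc}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\up}{{\uparrow}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\sg}[1]{\mathit{#1}}
\newcommand{\abs}[1]{\to^{*}_{#1}}

\title{The Decidability Frontier of LTL Verification for Finite-Control \tccp{} Stream Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LTL Verification for Finite-Control \tccp{} Stream Programs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Reactive programs in the timed concurrent constraint language \tccp{} communicate through streams, and their \ltl{} specifications refer to the current values of those streams. Unread input can pile up, so even one sequential process has infinitely many states. The available verification methods bound time or approximate.

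We study exact verification for finite-control programs with finitely many signals and no internal streams. Specifications contain no hiding, and the environment may extend each input by any finite word at each instant. In this setting all \ltl{} properties are decidable with one input stream, safety properties are decidable with any number of them, and the true properties are always recursively enumerable.

For specifications on current values, and inputs with at least two signals each, we find the exact frontier: verification is decidable if and only if there is one input stream, or there are at most three and all are binary. The proof rests on a result of independent interest. B\"uchi nonemptiness for counter automata with incrementing errors is decidable with three counters, whereas it is undecidable with four.
\end{abstract}

\section{Introduction}

In concurrent constraint programming, agents cooperate by adding constraints to a shared store and by asking what the store entails. The language \tccp{} \cite{BGM00} adds a global clock and a conditional that can react to missing information. Nothing is ever removed from the store, so a quantity that changes over time is represented by a \emph{stream}, a list whose tail is instantiated step by step. The last element instantiated so far is the \emph{current value} of the stream. A typical specification says that whenever the current signal from a train is \emph{near}, the current order to the gate eventually is \emph{down}.

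Several methods check such properties automatically. Model checking for \tccp{} \cite{FV06} falls back on a user-supplied time bound when the construction of the model does not terminate, and abstract model checking \cite{AGPV05} approximates the model. Comini, Titolo and Villanueva \cite{CTV13,CTV14} avoid the model altogether. Their abstract diagnosis tests one implication of a temporal logic with constraints, \csltl{}, by means of a tableau. It applies to the whole language, but it is incomplete. These works leave open whether an exact method is possible, even for programs like the one-process railway controller that guides \cite{CTV14}.

The obstacle is the backlog of unread input. The program works at one end of it, while the specification looks at the other end. A formula that relates later inputs to earlier outputs therefore closes a loop through an unbounded queue, and such loops normally cause undecidability \cite{BZ83}. Our starting point is that a formula sees the accumulated store, but not the number of signals that arrived in one step. Unread input can thus be padded without the formula noticing. The queue is perfect, yet for verification it resembles a channel with insertion errors \cite{CFP96,OW06}.

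In this work we use this observation to settle the verification problem for \emph{stream programs}. These are finite-control \tccp{} programs that read finitely many kinds of signals from input streams, write to output streams, and have no internal streams. They are checked against every environment that extends the inputs by finite words. As in \cite{CTV13}, specifications contain no hiding. We decide all formulas for one input stream and all safety formulas for any number of inputs. We also give a sound and complete proof method for the general case. For formulas on current values we then determine exactly which input alphabets admit a decision procedure. The hardest case is that of three binary inputs, where we prove a new decidability theorem for counter automata with incrementing errors.

\section{The small-step behavior of stream programs}\label{sec:prog}

We work over the Herbrand constraint system and write $X=[a\,|\,\_]$ for $\exists T\,X=[a\,|\,T]$. Let us recall the timing of \tccp{} \cite{BGM00}. The effect of $\kw{tell}(c)$ becomes visible at the next instant, and a call is replaced by its body at the next instant. A choice waits until one of its guards is entailed and starts a corresponding branch one instant later. The agent $\kw{now}\ c\ \kw{then}\ A\ \kw{else}\ B$ behaves at once as $A$ if the store entails $c$, and as $B$ otherwise. Parallel agents step simultaneously.

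We fix \emph{input streams} $X_1,\dots,X_k$, with finite sets of constants $\Sigma_1,\dots,\Sigma_k$ called \emph{signals}. There are also finitely many \emph{output streams} $Y_j$, each with a finite set of signals.

\begin{definition}[stream programs]
A \emph{guard} $g$ is a possibly empty conjunction of constraints $X_i=[a\,|\,\_]$ with $a\in\Sigma_i$. \emph{Stream agents} are given by
\[
A ::= \kw{skip} \mid M \mid \kw{now}\ g\ \kw{then}\ A\ \kw{else}\ A \mid \textstyle\sum_{h=1}^n \kw{ask}(g_h)\to A_h ,
\]
where $M$ is a \emph{move}, that is, an agent
\[
\exists \vec X'\vec Y'\,\bigl(\ \|_{i\in \mathit{In}}\,\kw{tell}(X_i=[a_i\,|\,X_i'])\ \parallel\ \|_{j\in \mathit{Out}}\,\kw{tell}(Y_j=[b_j\,|\,Y_j'])\ \parallel\ p(\cdots)\ \bigr).
\]
The call passes on the streams of the agent in their original positions, with the primed variable in place of each stream indexed by $\mathit{In}$ or $\mathit{Out}$. For $i\in\mathit{In}$, the move must lie in a $\kw{then}$ branch or a choice branch whose guard contains $X_i=[a_i\,|\,\_]$.

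A \emph{stream program} has finitely many declarations, whose bodies are stream agents. Its initial agent is a parallel composition of stream agents on pairwise disjoint sets of streams.
\end{definition}

The \emph{content} $d(S)$ of a stream $S$ in a store $d$ is the longest word $a_1\cdots a_n$ such that $d\vdash\exists T\,S=[a_1,\dots,a_n\,|\,T]$. A tell on an input adds nothing to its content. It only names the tail, and so \emph{consumes} one signal. A tell on an output appends one signal.

Hence a stream program has finitely many control states, namely tuples of subagents. Its possible steps depend only on the control state and on the first unconsumed signal of each input, or the absence of one. A step consumes at most one signal per input and appends at most one per output. Suspended and terminated agents let time pass. The upper bounds below use nothing else about the syntax.

\begin{definition}[behaviors]
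A \emph{behavior} of a stream program $P$ is an infinite sequence of stores $d_0d_1\cdots$. In $d_0$ the inputs have arbitrary finite contents and the outputs are empty. The store $d_{t+1}$ results from one step of $P$ on $d_t$, together with an extension of each input $X_i$ by an arbitrary word of $\Sigma_i^*$.
\end{definition}

We put no bound on these words, since a \tccp{} context can build a list of any length privately and publish it with one tell. A property of all behaviors therefore holds in every context that affects the streams of $P$ only by extending its inputs with signals.

\begin{example}\label{ex:master}
Our guiding example is the railway controller of \cite{CTV14}, which comes from \cite{AGPV06}. With its hiding moved inwards, it is a stream program with input $C$ and output $G$:
\begin{align*}
&\sg{master}(C,G) \mathrel{{:}{-}} \kw{now}\ C=[\sg{near}\,|\,\_]\ \kw{then}\ M_{\sg{near},\sg{down}}\\
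&\qquad \kw{else}\ \kw{now}\ C=[\sg{out}\,|\,\_]\ \kw{then}\ M_{\sg{out},\sg{up}}\ \kw{else}\ \sg{master}(C,G),
\end{align*}
where $M_{a,b}=\exists C'G'\,(\kw{tell}(C=[a\,|\,C'])\parallel\kw{tell}(G=[b\,|\,G'])\parallel\sg{master}(C',G'))$.
\end{example}

\section{Constraint System Linear Temporal Logic over streams}

We take the connectives of \csltl{} specifications \cite{CTV13} and interpret them directly on sequences of stores. An atom may state any regular property of one stream.

\begin{definition}[formulas]
Let $S$ range over the streams, and $L$ over the regular languages on the signals of $S$, given by finite automata. Formulas are
\[
\phi ::= \mathit{true}\mid S\in L\mid \neg\phi\mid\phi\wedge\phi\mid\Next\phi\mid\phi\Until\phi .
\]
The atom $S\in L$ holds at instant $t$ of $d_0d_1\cdots$ if $d_t(S)\in L$. The connectives and the abbreviations $\to$, $\Diamond$, $\Box$ have their usual meaning. We write $P\models\phi$ if $\phi$ holds at instant $0$ of every behavior of $P$.
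\end{definition}

If $\Sigma$ is the set of signals of $S$, the constraint $S=[a\,|\,\_]$ is the atom $S\in a\Sigma^*$. The current-value atom $S\doteq a$ of \cite{AGPV06,CTV13} is $S\in\Sigma^*a$. A \emph{current-value formula} has only atoms of the latter kind. A formula is a \emph{safety formula} if every sequence of truth assignments to its atoms that violates it has a \emph{bad prefix}, all of whose extensions violate it.

\begin{example}\label{ex:spec}
The controller satisfies $\phi_1=\Box(C\doteq\sg{near}\to\Diamond\, G\doteq\sg{down})$. Indeed, a final \emph{near} either has been consumed, and then the last order is \emph{down}, or is consumed after finitely many steps. The controller does not satisfy $\Box(C\doteq\sg{near}\to\Next G\doteq\sg{down})$. If the word $\sg{out}\;\sg{near}$ arrives in one instant while the controller is waiting, the next order is \emph{up}.
\end{example}

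The stream simplification of \cite{CTV13} rewrites $C=[a\,|\,C']$ as $C\doteq a$, which identifies the two ends of the backlog. We cannot use it here. The formula $C=[\sg{out}\,|\,C']\wedge\neg(C\doteq\sg{out})$ holds in a store where $C$ has tail $C'$ and content $\sg{out}\;\sg{near}$, but its simplification is contradictory.

\section{Verification of temporal properties}

We can now state the main results. The first one allows arbitrary regular atoms.

\begin{theorem}\label{th:main}
For stream programs $P$ and formulas $\phi$, the problem $P\models\phi$ is
\begin{enumerate}
\item decidable if $\phi$ is a safety formula;
\item recursively enumerable in general;
\item decidable if $P$ has one input stream.
\end{enumerate}
\end{theorem}

The second one classifies the input alphabets for current-value formulas. The outputs are unrestricted.

\begin{theorem}\label{th:frontier}
Fix $k\ge1$ and $\Sigma_1,\dots,\Sigma_k$, each with at least two signals. For stream programs $P$ with these inputs and current-value formulas $\phi$, the problem $P\models\phi$ is decidable if and only if
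\[
k=1,\qquad\text{or}\qquad k\le3\ \text{ and }\ |\Sigma_1|=\dots=|\Sigma_k|=2 .
\]
In all other cases it is $\Sigma^0_1$-complete, already for one output and one fixed formula.
\end{theorem}

Section~\ref{sec:proc} proves Theorem~\ref{th:main}, and Section~\ref{sec:several} proves Theorem~\ref{th:frontier}. We also show there that, when the signals are part of the instance, the decidable problems of Theorem~\ref{th:main} have no primitive recursive algorithm (Proposition~\ref{prop:hard}).

\section{An automatic verification procedure}\label{sec:proc}

We first translate a program and a formula into an automaton with queues. We then compute its reachable configurations, and finally treat infinite runs.

\subsection{Basic rules for queue systems}

A queue holds the unread part of an input. We store it as a path in the automaton that evaluates the atoms.

\begin{definition}[queue systems]
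Let $\G_1,\dots,\G_k$ be finite directed multigraphs. A \emph{queue system} has finitely many states, some of them initial and some accepting. Each state $q$ carries two vertices $s_i(q)$ and $e_i(q)$ of each $\G_i$. A \emph{configuration} is a tuple $(q,w_1,\dots,w_k)$, where the \emph{content} $w_i$ of queue $i$ is a path from $s_i(q)$ to $e_i(q)$. It is initial if $q$ is.

There are finitely many \emph{transitions} $(q,o_1,\dots,o_k,q')$. Such a transition acts on queue $i$ in two stages.
\begin{enumerate}
\item The operation $o_i$ is performed. It is either $\kw{idle}$, which does nothing; or $\kw{test}$, which requires $w_i$ to be the empty path $\varepsilon$; or the \emph{read} of a given edge, which must be the first edge of $w_i$ and is removed.
\item An arbitrary path from $e_i(q)$ to $e_i(q')$ is appended.
\end{enumerate}
The result must be a configuration with state $q'$. An \emph{accepting run} is an infinite run from an initial configuration that visits accepting states infinitely often.
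\end{definition}

Paths may repeat vertices and edges. We discard the transitions that cannot be executed from any configuration. Note that, once a sequence of transitions is fixed, the queues evolve independently of one another.

\begin{lemma}\label{lem:trans}
From $P$ and $\phi$ one can build a queue system, with one queue per input, that has an accepting run iff $P\not\models\phi$. If $\phi$ is a safety formula, one can also build one that can reach an accepting state iff $P\not\models\phi$.
\end{lemma}

\begin{proof}
For each stream take a complete deterministic automaton whose state decides all atoms of $\phi$ about that stream. Let $\G_i$ be the graph of the automaton for $X_i$, and identify words with paths. Take also a B\"uchi automaton for $\neg\phi$ \cite{VW86}.

A state of the queue system records the control state of $P$, the state of the B\"uchi automaton, and the states of the output automata. For each input it has a one-place buffer, which holds a signal that has left the queue but is not yet consumed. The vertex $s_i$ is the one reached on the signals that have left the queue, and $e_i$ is the one reached on the whole content of $X_i$. So the state determines the truth of all atoms. Initially the buffers are empty, the $e_i$ are arbitrary, and all other components are initial.

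A transition feeds these truth values to the B\"uchi automaton. It idles on each queue whose buffer is full. On each other queue it either tests, or reads an edge and puts its label in the buffer. The first unconsumed signals are now known. The transition performs a step of $P$, clears the buffers of the consumed signals, updates the output automata and guesses the new vertices $e_i$. The appended paths are the words written by the environment. With acceptance taken from the B\"uchi automaton, accepting runs correspond to behaviors that violate $\phi$.

For a safety formula use instead a finite automaton for its bad prefixes \cite{KV01}. This is correct because every finite execution of $P$ extends to a behavior.\qed
\end{proof}

For current-value formulas we always take for $\G_i$ the graph on $\Sigma_i\cup\{\bot\}$, with initial vertex $\bot$, that has one edge from every vertex to every $a\in\Sigma_i$.

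\subsection{A symbolic construction of the reachable configurations}

Let $w[0],\dots,w[|w|]$ be the vertices of a path $w$. We write $w\sqsubseteq w'$ if the two paths have the same endpoints and there is a nondecreasing map $f$ with $w'[f(x)]=w[x]$ for all $0\le x\le|w|$. Configurations with the same state are compared queue by queue.

By Higman's lemma \cite{Hig52}, $\sqsubseteq$ is a well-quasi-order. So every upward closed set of configurations is the upward closure $\up B$ of a finite \emph{basis} $B$, and increasing chains of such sets stabilize. The next lemma makes precise that unread input can be padded.

\begin{lemma}[padding]\label{lem:pad}
Suppose a nonempty sequence $\theta$ of transitions takes a queue from content $v$ to content $w$, and let $w\sqsubseteq w'$. Then $\theta$ takes this queue from some $v'\sqsupseteq v$ to $w'$.
\end{lemma}

\begin{proof}
Let $n=|\theta|$, and let $z$ be $v$ followed by all the appended paths. Then $z=z_0w$, where $z_0$ is the part that is read. Put $p=|z_0|$. After $t$ steps the content is the part of $z$ between two positions $r_t\le x_t$, with $r_t\le p$.

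Let $f$ witness $w\sqsubseteq w'$, and put $z'=z_0w'$. Keep the positions $r_t$. Set $x'_n=|z'|$ and, for $t<n$,
\[
x'_t=\begin{cases}x_t&\text{if }x_t\le p,\\ p+f(x_t-p)&\text{otherwise.}\end{cases}
\]
The $x'_t$ are nondecreasing, $z'[x'_t]=z[x_t]$, and $\min(x'_t,p)=\min(x_t,p)$. A test at step $t+1$ means $x_t=r_t\le p$, so $x'_t=r_t$. A read at step $t+1$ means $x_t\ge r_{t+1}$, so $x'_t\ge r_{t+1}$, and the edge read is unchanged since it lies in $z_0$. Hence these positions describe an execution of $\theta$ that ends in $w'$. It starts from the prefix $v'$ of $z'$ of length $x'_0$, and $v\sqsubseteq v'$.\qed
\end{proof}

For a set $R$ of transition sequences, let $\Post_R(U)$ be the set of configurations reached from $U$ by a sequence in $R$.

\begin{lemma}\label{lem:post}
If $R$ is regular and $U$ is upward closed, then $\Post_R(U)$ is upward closed, and a basis of it can be computed from a basis of $U$.
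\end{lemma}

\begin{proof}
Upward closure follows by applying Lemma~\ref{lem:pad} to each queue.

For a path $w$, the set $\up w$ is a regular language of edge sequences, and both stages of a transition preserve regularity effectively. So for one transition $\tau$ and one configuration $c$, the set $\Post_{\{\tau\}}(\up c)$ is a product of upward closed regular sets. We find a basis of each factor by listing its members until their upward closure equals the factor.

For general $R$, take the product with an automaton for $R$ and keep adding one-step successors. The resulting chain of upward closed sets stabilizes, which we detect by comparing bases. We then retain the configurations in which the automaton for $R$ accepts.\qed
\end{proof}

The initial configurations form an upward closed set. Hence the set $\Reach$ of reachable configurations is upward closed and has a computable basis $B_0$. Together with Lemma~\ref{lem:trans}, this proves Theorem~\ref{th:main}(1).

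\subsection{Soundness and completeness}

Arbitrarily long runs through accepting states need not yield an infinite one, because they may require longer and longer words from the environment at one fixed instant. We therefore classify the ways in which a queue can be used forever.

\begin{definition}[modes and rounds]
A \emph{mode} $\mu$ declares each queue \emph{tested}, \emph{dormant} or \emph{free}, and gives each free queue $i$ a nonempty set $T_i$ of vertices. A configuration is \emph{$\mu$-ready} if, for each free $i$, all vertices of $w_i$ lie in $T_i$.

A \emph{$\mu$-round} is a nonempty finite sequence of consecutive transitions that visits an accepting state and
\begin{itemize}
\item tests each tested queue at least once;
\item always idles on each dormant queue;
\item for each free queue $i$, never tests it, has $e_i(q)\in T_i$ in all its states $q$, and reads, for each $v\in T_i$, an edge that ends in $v$.
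\end{itemize}
\end{definition}

There are finitely many modes, and the $\mu$-rounds form a regular set $R_\mu$. Let $U^\mu_0$ be the upward closure of the $\mu$-ready elements of $B_0$, and put
\[
U^\mu_{n+1}=\Post_{R_\mu}(U^\mu_n).
\]
All these sets are computable by Lemma~\ref{lem:post}. Readiness is downward closed, so $U^\mu_0$ contains every reachable $\mu$-ready configuration.

\begin{proposition}[soundness and completeness]\label{prop:rounds}
The following are equivalent.
\begin{itemize}
\item[(a)] The queue system has an accepting run.
\item[(b)] For some mode $\mu$, all the sets $U^\mu_n$ are nonempty.
\item[(c)] There are a mode $\mu$, a $\mu$-ready $(q,w_1,\dots,w_k)\in B_0$, and an infinite sequence $\theta$ of consecutive $\mu$-rounds starting in $q$, with the following property. For each tested queue $i$, each finite prefix of $\theta$ is executable on queue $i$ from some content in $\up w_i$.
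\end{itemize}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). Take an accepting run. Declare a queue tested if the run tests it infinitely often, dormant if the run eventually only idles on it, and free otherwise. From a free queue $i$ the run reads an infinite path. Let $T_i$ be the set of vertices that occur infinitely often on this path. The contents of the queue are factors of the path that start later and later. So from some point on all configurations are ready, and a suffix of the run splits into rounds.

(b)$\Rightarrow$(c). Build a forest whose roots are the ready elements of $B_0$. The children of a node $c$ are the elements of a basis of $\Post_{R_\mu}(\up c)$. The nodes at depth $n$ form a basis of $U^\mu_n$. By K\"onig's lemma there is an infinite branch $c_0,c_1,\dots$. For each $n\ge1$ choose a round $\theta_n$ that leads from a member of $\up c_{n-1}$ to $c_n$. By Lemma~\ref{lem:pad} and induction on $n$, every member of $\up c_n$ is reached from $\up c_0$ by $\theta_1\cdots\theta_n$. So $c_0$ and $\theta=\theta_1\theta_2\cdots$ satisfy (c).

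(c)$\Rightarrow$(a). It suffices to execute all of $\theta$ on each queue $i$ separately, from a content in $\up w_i$. The starting configuration so obtained is reachable, because $\Reach$ is upward closed.

On a dormant queue, any choice of appended paths works.

For a tested queue, cut $\theta$ just before each test of that queue. An execution of a long enough prefix takes the first piece from $\up w_i$ to $\varepsilon$, and takes any given later piece from $\varepsilon$ to $\varepsilon$. Choose one such execution for each piece and concatenate them.

For a free queue, the edges that $\theta$ reads form an infinite path $W$ from $s_i(q)$, which visits each vertex of $T_i$ infinitely often. By readiness, some nonempty prefix of $W$ lies in $\up w_i$. Start with this prefix. At each step, append the next nonempty piece of $W$ that ends in the required vertex $e_i$. Such a piece exists because that vertex is in $T_i$. Each step reads at most one edge and appends at least one, so every read succeeds.\qed
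\end{proof}

Thus $P\models\phi$ if and only if there is an $n$ such that $U^\mu_n=\emptyset$ for all modes $\mu$. The number $n$ is a certificate that can be checked effectively, which proves Theorem~\ref{th:main}(2).

\subsection{Application of the procedure to one input}

Suppose that there is one queue. For a mode in which it is dormant or free, condition (c) only asks for an infinite sequence of rounds in the finite transition graph, starting in the state of a ready element of $B_0$. This is decidable.

If (c) holds for the tested mode, the run built above tests the queue infinitely often. All these tests occur in configurations $(q,\varepsilon)$, of which there are finitely many. Let $R$ be the set of sequences that begin with a test and visit an accepting state. Then, for some $q$,
\[
(q,\varepsilon)\in\Reach\qquad\text{and}\qquad(q,\varepsilon)\in\Post_R(\up(q,\varepsilon)).
\]
Conversely, this condition yields an accepting run, since a sequence in $R$ can only start from an empty queue and can therefore be repeated. The condition is decidable by Lemma~\ref{lem:post}. This proves Theorem~\ref{th:main}(3).

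\begin{example}
Consider $\phi_1$ of Example~\ref{ex:spec}. The input $\sg{out}^n\,\sg{near}$ leaves a request unanswered for $n$ instants, so the automaton for $\neg\phi_1$ can wait for arbitrarily long. The modes rule out an infinite wait. A pending \emph{near} prevents tests, and the controller never stops inspecting its input, so the queue must be free. Since only \emph{out} may be read forever, $T_1=\{\sg{out}\}$. But then a ready queue holds no \emph{near}, and no round makes \emph{near} the current value.
\end{example}

\section{How to handle several streams}\label{sec:several}

With several inputs, the queues need never be empty at the same time, and an accepting run need not repeat any configuration. In this section we consider current-value formulas only.

\subsection{Binary streams as counters}

A \emph{counter automaton} is a finite automaton with B\"uchi acceptance and counters over $\N$, initially $0$. A transition does nothing, or performs one operation $\kw{inc}$, $\kw{dec}$ or $\kw{zero}$ on one counter. The test $\kw{zero}$ requires the value $0$. \emph{Decrementing $0$ is allowed and leaves $0$.}

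We use the following \emph{domination principle}. Suppose that a sequence of consecutive transitions from the initial state can be annotated with vectors $v_0,v_1,\dots$ over $\N$ such that each tested counter is $0$ before its test, and $v_{t+1}\ge v_t+\delta_t$. Here $\delta_t$ is the nominal effect of the transition, with entries in $\{-1,0,1\}$. Then the sequence is a run, since by induction the actual values never exceed $v_t$. In particular, our automata have the same nonemptiness problem as the \emph{incrementing} counter automata of \cite{DL09}, whose counters may grow spontaneously.

\begin{lemma}\label{lem:binary}
For $k$ binary inputs and a current-value formula, condition (c) of Proposition~\ref{prop:rounds} reduces to finitely many nonemptiness questions for counter automata with at most $k$ counters.
\end{lemma}

\begin{proof}
The graph of a queue has three vertices $\bot,a,b$, and no edge enters $\bot$. Call an edge a \emph{change} if it is not a loop. Let $L(s,e,n)$ be the set of paths from $s$ to $e$ with at least $n$ changes. Call $(s,e,n)$ \emph{proper} if $s,e\ne\bot$, or $s=\bot\ne e$ and $n\ge1$, or $s=e=\bot$ and $n=0$. Proper triples give nonempty sets. If $w$ is a path from $s$ to $e$ with exactly $n$ changes, then $(s,e,n)$ is proper. Moreover $\up w=L(s,e,n)$, because the targets of successive changes alternate.

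Let us follow the set of possible contents through a transition, starting from a proper triple. We write $[\cdot]$ for the value $0$ or $1$ of a condition. Reading an edge from $s$ to $s'$ gives $L(s',e,\max(n-[s\ne s'],0))$. A test transition has $s=e$, and it succeeds on some member of the set iff $n=0$.

Appending all paths from $e$ to $e'$ turns $L(s,e,n)$ into $L(s,e',n+[e\ne e'])$. One inclusion is clear. For the other, we must split a path of the second set into two factors. If $e=e'$, let the second factor be empty. If $e=\bot$, let the first be empty. Otherwise $\{e,e'\}=\{a,b\}$, and we cut just before the last change. This change starts in $e$, since starting in $\bot$ would force $s=\bot$ and $n=0$, against properness. After a successful test, appending gives all paths from $e$ to $e'$, which agrees with the same formula for $n=0$. All resulting triples are proper.

So the queue can be replaced by the counter $n$. It is decremented when a change is read, tested when the queue is tested, and incremented when $e$ changes. A finite sequence of transitions is executable on the queue from $\up w$ iff it is executable on this counter. For each mode and each ready element of $B_0$, use one counter per tested queue, load the starting values, and take the product with a B\"uchi automaton for the infinite sequences of rounds.\qed
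\end{proof}

The decidable cases of Theorem~\ref{th:frontier} follow from Theorem~\ref{th:main}(3), Lemma~\ref{lem:binary} and the first half of the next result.

\begin{theorem}\label{th:counters}
B\"uchi nonemptiness of incrementing counter automata is decidable with three counters and $\Pi^0_1$-complete with four.
\end{theorem}

\subsection{A decision procedure for three counters}

Emptiness is recursively enumerable for any number of counters \cite[Theorem~2.9]{DL09}. It remains to find checkable certificates for nonemptiness. If an accepting run does not repeat configurations, then some counter is always large and only two need to be tracked. The difficulty is that the large counter may change unboundedly often between two accepting states. We show that finitely many shortcuts account for all these changes, so that the following result applies.

\begin{theorem}[Finkel and Sutre \cite{FS00}]\label{th:fs}
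Consider a finite automaton with two registers over $\N$, whose operations are increment, decrement (blocked at $0$) and reset to $0$. The set of configurations reachable from a given one is effectively semilinear.
\end{theorem}

Fix a counter automaton with state set $Q$ and three counters. Its configurations are the elements of $Q\times\N^3$. An \emph{ideal} is an element of $Q\times(\N\cup\{\omega\})^3$. It is \emph{high} if some entry is $\omega$. Ideals with the same state are ordered entrywise, and this is a well-quasi-order. Runs are monotone: if $\theta$ leads from $u$ to $v$ and $u'\le u$, then $\theta$ leads from $u'$ to some $v'\le v$.

We write $I\Rightarrow J$ if every configuration $u\le I$ can reach some $v\le J$. We write $I\Rightarrow_j J$ if $I(j)=J(j)=\omega$ and this is possible without testing counter $j$.

For $K(j)=\omega$, let $D(j,K)$ be the set of configurations that can reach some $v\le K$ without testing $j$. This set is downward closed, and membership in it does not depend on counter $j$. A \emph{threshold} for it is a number $N\ge1$ that exceeds all entries of the finitely many minimal elements of its complement. Let $\hat u$ be $u$ with every entry that is at least $N$ replaced by $\omega$. Then
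\begin{equation}\label{eq:thr}
u\in D(j,K)\ \text{ and }\ u(j)\ge N\quad\text{imply}\quad \hat u\Rightarrow_j K ,
\end{equation}
because a minimal element of the complement that lies below $\hat u$ also lies below $u$.

\begin{definition}[shortcuts]
A \emph{drain} is a tuple $(q,\ell,i,\theta)$, where $\theta$ is a cycle on $q$ without tests, whose nominal effect is negative on counter $\ell$ and zero on counter $i$. A \emph{jump} is a pair of high ideals. A finite list $\Phi$ of drains and jumps defines the following steps $\to_\Phi$ on high ideals.
\begin{itemize}
\item[(i)] Execute a transition, with $\omega\pm1=\omega$ and with tests failing on $\omega$.
\item[(ii)] Replace the ideal by a larger one.
\item[(iii)] For a drain $(q,\ell,i,\theta)$ in $\Phi$: if the state is $q$, the only finite entry is $i$, and it is at least $|\theta|$, then set entry $\ell$ to $|\theta|$.
\item[(iv)] For a jump $(I,J)$ in $\Phi$: go from $I$ to $J$.
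\end{itemize}
The list $\Phi$ is \emph{certified} if for each of its jumps $(I,J)$ there is a proper subset $S$ of the $\omega$ entries of $I$ such that
\begin{equation}\label{eq:cert}
I[S:=n]\abs{\Phi'}J\quad\text{for all }n\in\N .
\end{equation}
Here $\Phi'$ is the part of $\Phi$ before the jump, and $I[S:=n]$ is $I$ with $n$ written in the entries of $S$.
\end{definition}

\begin{lemma}\label{lem:sound}
If $\Phi$ is certified and $I\abs{\Phi}J$, then $I\Rightarrow J$. It is decidable whether $I\abs{\Phi}J$, and whether $\Phi$ is certified.
\end{lemma}

\begin{proof}
Since $\Rightarrow$ is transitive, we check single steps. Steps (i) are sound by monotonicity, and steps (ii) are trivially sound. A sequence $\theta$ without tests maps the value $x$ of a counter to $\max(x+\delta,b)$, where $\delta$ is its nominal effect and $0\le b\le|\theta|$. Repeating the cycle of a drain therefore brings any value of $\ell$ down to at most $|\theta|$, while a value $x$ of $i$ stays at most $\max(x,|\theta|)$. So steps (iii) are sound. Steps (iv) are sound by induction on the list, since every configuration below $I$ is below some $I[S:=n]$.

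For decidability, we run $\to_\Phi$ backwards from $J$ on an automaton as in Theorem~\ref{th:fs}. A high ideal has at most two finite entries, which we keep in the registers. The control records the state, the $\omega$ entries, and which register holds which entry. Unused registers are kept at $0$. Steps are undone as follows.
\begin{itemize}
\item[(i)] On a finite entry, $\kw{inc}$ is undone by a decrement, $\kw{dec}$ by an increment, and $\kw{zero}$ by a reset. On an $\omega$ entry, the first two do nothing and the third is not allowed.
\item[(ii)] A register may be decremented at any time. An $\omega$ entry, if it is not the only one, may be given a register, which is then incremented any number of times.
\item[(iii)] Check that the finite entries $\ell$ and $i$ are at least $|\theta|$, by subtracting and adding back. Then reset the register of $\ell$ and declare that entry $\omega$.
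\item[(iv)] For a jump $(H,K)$, require the state and the $\omega$ entries of $K$. Subtract the finite entries of $K$, reset both registers and load $H$.
\end{itemize}
Every step of $\to_\Phi$ can be undone by these operations. Conversely, if an operation leads from $H$ to $H'$, then $H'\abs{\Phi}H$, since step (ii) restores whatever was discarded. So the reachable ideals are exactly those $I$ with $I\abs{\Phi}J$. By Theorem~\ref{th:fs} they form an effectively semilinear set, for each state and each choice of $\omega$ entries. Both questions, including condition \eqref{eq:cert}, are then expressible in Presburger arithmetic.\qed
\end{proof}

We prove completeness first for a stretch in which one counter is never tested.

\begin{lemma}\label{lem:one}
There is a certified list $\Phi_0$ such that, for all $I$, $J$ and $j$, $I\Rightarrow_jJ$ implies $I\abs{\Phi_0}J$.
\end{lemma}

\begin{proof}
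If $j$ is the only $\omega$ entry of $I$, then steps (i) and (ii) suffice: follow a run from a configuration that has the finite entries of $I$.

For each triple $(q,\ell,i)$ that has a drain, put one such drain in $\Phi_0$. Let $B\ge0$ bound the lengths of their cycles. Call an ideal \emph{small} if it has at least two $\omega$ entries and its finite entry, if any, is at most $B$. For each small $I$ and each $j$, add the jumps $(I,J)$ for the minimal $J$ with $I\Rightarrow_jJ$. These are finitely many. By the first paragraph they are certified, with $S$ the set of $\omega$ entries other than $j$. Thanks to step (ii), the claim now holds for all small $I$.

It remains to treat $I(j)=I(\ell)=\omega$ and $B<I(i)<\omega$, where $i,j,\ell$ are the three counters. Choose a threshold $N$ for $D(j,J)$ that exceeds $B$ and the finite entries of $J$. Take $u\le I$ with $u(i)=I(i)$ and $u(\ell)=N+|Q|N$. Let $\rho$ be a run from $u$ to some $v\le J$ that does not test $j$. All its configurations lie in $D(j,J)$.

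Let $\rho'$ be the longest prefix of $\rho$ on which counter $\ell$ stays at least $N$. For a configuration $z$ of $\rho'$, let $z^\omega$ be $z$ with $\omega$ in entries $j$ and $\ell$. Neither counter is tested in $\rho'$, so $I\abs{\Phi_0}z^\omega$ by steps (i). There are three cases.
\begin{enumerate}
\item $\rho'=\rho$. Then $J(\ell)=\omega$, so $v^\omega\le J$ and we are done.
\item Some $z$ in $\rho'$ has $z(i)\le B$ or $z(i)\ge N$. Let $H=z^\omega$ in the first case, and raise entry $i$ to $\omega$ as well in the second. Then $H$ is small and $I\abs{\Phi_0}H$. Since counter $j$ is irrelevant to $D(j,J)$, \eqref{eq:thr} gives $H\Rightarrow_jJ$. Hence $H\abs{\Phi_0}J$.
\item Otherwise counter $i$ stays strictly between $B$ and $N$ on $\rho'$, so $\rho'$ has no tests at all. Also, counter $\ell$ takes all the $|Q|N+1$ values from $u(\ell)$ down to $N$. Among the first visits to these values, two have the same state $q$ and the same value of $i$. Let $z$ be the earlier one. Between them both counters are positive, so the cycle that joins them has nominal effect negative on $\ell$ and zero on $i$.

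Thus $\Phi_0$ contains a drain for $(q,\ell,i)$. It applies to $z^\omega$, as $z(i)>B$, and it sets entry $\ell$ to at most $B$. Raise this entry to $z(\ell)$, follow the rest of $\rho$ by steps (i), and raise the result to $J$.\qed
\end{enumerate}
\end{proof}

Next we allow any number of changes of the large counter. A sequence of configurations \emph{converges} to $I$ if it eventually agrees with $I$ on the state and the finite entries, and tends to infinity on the other entries.

\begin{lemma}\label{lem:many}
Suppose that for each $n$ there is a nonempty run $\rho_n$ from $u_n$ to $v_n$ in which every configuration has an entry that is at least $n$. If $(u_n)$ converges to $I$ and $(v_n)$ converges to $J$, then $I\abs{\Phi}J$ for some certified $\Phi$.
\end{lemma}

\begin{proof}
Both $I$ and $J$ are high. Start with $\Phi_0$. Suppose that, for some $q$ and $i$, all ideals with state $q$ whose only finite entry is $i$ reach $J$, while $(q,\omega,\omega,\omega)$ does not. Then append the jump from $(q,\omega,\omega,\omega)$ to $J$, which is certified with $S=\{i\}$. This can be repeated at most $|Q|$ times. Let $\Phi$ be the final list.

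For given $q$ and $i$, consider the ideals that have state $q$, have $\omega$ outside entry $i$, and reach $J$. Their $i$-th entries form a downward closed set, by step (ii). By construction, this set contains $\omega$ if it is infinite. So it is empty or has a maximum. Let $\mathcal K$ be the finite set formed by the corresponding greatest ideals and by $J$. Every member of $\mathcal K$ reaches $J$. Every ideal with at least two $\omega$ entries that reaches $J$ lies below a member of $\mathcal K$.

Choose $N$ above the finite entries of $J$ so that it is a threshold for all $D(j,K)$ with $K\in\mathcal K$ and $K(j)=\omega$. Fix $n>N$ with $I\le\hat u_n$ and $v_n\le J$. To each step of $\rho_n$ assign a counter that exceeds $N$ before the step, and group consecutive steps with the same counter. This gives cut points $u_n=z_0,z_1,\dots,z_m=v_n$ and counters $j_1,\dots,j_m$ with $j_t\ne j_{t+1}$. From $z_{t-1}$ to $z_t$, counter $j_t$ stays at least $N$ and is not tested.

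We show, for $t=m,\dots,1$, that there is $K\in\mathcal K$ with $z_t\le K$ and $K(j_t)=\omega$. For $t=m$ take $J$. Given such a $K$ for $t$, we have $z_{t-1}\in D(j_t,K)$. By \eqref{eq:thr} and Lemma~\ref{lem:one},
\[
\hat z_{t-1}\abs{\Phi}K\abs{\Phi}J .
\]
If $t>1$, then $\hat z_{t-1}$ has $\omega$ in the two entries $j_{t-1}$ and $j_t$. So it lies below a member of $\mathcal K$, which continues the induction. For $t=1$ we obtain $I\le\hat z_0\abs{\Phi}J$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:counters}, three counters]
Given an automaton $\A$, let $\A'$ consist of two copies of $\A$, numbered $0$ and $1$. The transitions of copy $0$ that leave an accepting state are redirected to copy $1$. For an ideal $I$ of $\A$, let $I_0$ and $I_1$ be its two copies. We claim that $\A$ is nonempty iff one of the following holds.
\begin{enumerate}
\item Some reachable configuration returns to itself by a nonempty run through an accepting state.
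\item There are a high ideal $I$, a reachable configuration below $I$, and a certified list $\Phi$ for $\A'$ with $I_0\abs{\Phi}I_1$.
\end{enumerate}
The first condition clearly gives an accepting run. Under the second, Lemma~\ref{lem:sound} shows that every configuration below $I$ has a nonempty run through an accepting state to a configuration below $I$. Such runs can be chained forever.

Conversely, take an accepting run. If some configuration occurs infinitely often, the first condition holds. Otherwise the largest entry tends to infinity along the run. Some subsequence of its configurations converges to an ideal $I$. Thin it out so that an accepting state is left between consecutive members, and so that, from the $n$-th member on, every configuration of the run has an entry that is at least $n$. Late members are reachable and lie below $I$. Lemma~\ref{lem:many}, applied in $\A'$ to the runs between consecutive members, gives the second condition.

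By Lemma~\ref{lem:sound}, both conditions are recursively enumerable. So is emptiness, and decidability follows.\qed
\end{proof}

\subsection{Lower bounds}

The bound for four counters is a variant of the budget constructions of \cite{May03,OW06,DL09}. We give it in full because we then encode it in streams.

\begin{proof}[of Theorem~\ref{th:counters}, four counters]
The upper bound is in \cite{DL09}. Let $M$ be a deterministic Minsky machine with two counters $x,y$, started at $0$. We may assume that $x+y$ is unbounded unless $M$ halts. Halting is $\Sigma^0_1$-hard for such machines: add a step counter and reduce to two counters again \cite{Min67}.

The automaton $\A_M$ has counters $x,y,h,z$. Let $\kw{move}(c,c')$ repeat $(\kw{dec}\,c;\kw{inc}\,c')$ any number of times and then perform $\kw{zero}\,c$. The automaton repeats the following \emph{pass}, whose first state is the only accepting one.
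\begin{enumerate}
\item Perform $\kw{inc}\,z$ and $\kw{move}(z,h)$.
\item Perform any number of \emph{phases}. A phase simulates $M$ from its initial state, guessing the branch of each conditional and executing $\kw{zero}$ or $\kw{dec}$ accordingly. Each increment of $M$ is preceded by $\kw{dec}\,h$, and each decrement is followed by $\kw{inc}\,h$. The phase stops the simulation between two instructions of its choice and performs
\[
\kw{zero}\,h;\ \kw{move}(x,h);\ \kw{move}(y,h);\ \kw{dec}\,h;\ \kw{inc}\,z .
\]
\item Perform $\kw{zero}\,h$.
\end{enumerate}
Phases begin and end with $x=y=0$, and passes with $x=y=h=0$. Each decrement is paired with an increment, and each pass has one extra increment. So the $n$-th pass begins step 2 with $h\ge n$.

Call a run \emph{exact} if it never decrements $0$. An exact phase lowers $h$ by one, and any other phase does not lower $h$. An exact phase from $h=m\ge1$ exists iff $M$ reaches $x+y=m$. If $M$ does not halt, then $\A_M$ therefore has an exact accepting run. If $M$ halts, with $x+y\le K$ throughout, then no phase lowers a value $h>K$. Pass $K+1$ cannot be completed, so there is no accepting run.\qed
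\end{proof}

To transfer lower bounds to programs we use \emph{scripts}. A script is a finite automaton with accepting states. Each transition carries at most one instruction $\kw{show}\,a$, $\kw{read}\,a$ or $\kw{test}$, which refers to one input. The inputs are initially empty.

The instruction $\kw{read}\,a$ consumes the first unread signal, which must be $a$, and $\kw{test}$ requires that there is no unread signal. After each instruction the environment extends the inputs by words of its choice, subject to one rule. Each input must then have as current value the signal last shown on it, and must be empty if none has been shown. Thus showing a signal other than the current value appends a nonempty word that ends in this signal.

\begin{lemma}\label{lem:script}
There are Boolean combinations $\psi,\alpha$ of current-value atoms, depending only on $\Sigma_1,\dots,\Sigma_k$, with the following property. From a script one can build, in polynomial time for fixed $k$, a stream program $P$ with one output such that
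\begin{enumerate}
\item the script can enter accepting states infinitely often iff $P\not\models\neg(\Box\psi\wedge\Box\Diamond\alpha)$;
\item the script can enter an accepting state iff $P\not\models\neg(\psi\Until(\psi\wedge\alpha))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each state $q$ of the script record the tuple $\vec e(q)$ of signals last shown, with $\bot$ for none. The output $Y$ has a signal $\sg{fail}$ and a signal $(\vec e,f)$ for each such tuple $\vec e$ and each bit $f$.

For each state $q$ we declare a process $p_q$ with body $\sum_\tau\kw{ask}(\mathit{true})\to A_\tau$, where $\tau$ ranges over the transitions from $q$. Let $q'$ be the target of $\tau$. The agent $A_\tau$ checks a $\kw{read}$ with one conditional, and a $\kw{test}$ with one nested conditional per signal. It then makes a move that consumes the signal read, if any, emits $(\vec e(q'),f)$ and calls $p_{q'}$. Here $f=1$ iff $q'$ is accepting. If the check fails, or if $q$ has no transition, the program emits $\sg{fail}$ and stops. The initial agent is the body for the initial state.

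The formula $\alpha$ says that the current value of $Y$ has $f=1$. The formula $\psi$ says that this value is not $\sg{fail}$ and that the inputs have the current values it records, all of them being empty while $Y$ is empty.

One step of the script takes two instants. As long as $\psi$ holds, the two words appended to an input between consecutive instructions together obey the rule for scripts. Conversely, a word allowed by that rule can be appended in the first of the two instants. So the runs of the script correspond to the behaviors of $P$ along which $\psi$ holds.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:frontier}, undecidable cases]
Membership in $\Sigma^0_1$ is Theorem~\ref{th:main}(2). In the cases not yet decided, either $k\ge4$, or $k\ge2$ and some input has at least three signals.

We build a script that can follow every exact run of $\A_M$, and whose accepting runs all yield accepting runs of $\A_M$. By Lemma~\ref{lem:script}, the resulting program satisfies a fixed formula iff $M$ halts. Unused inputs stay empty, and the argument allows the environment to insert unused signals.

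\emph{One counter in a stream with signals $a,b$.} We implement $\kw{inc}$ by showing $b$ and then $a$, $\kw{dec}$ by reading $b$ and then $a$, and $\kw{zero}$ by $\kw{test}$. An exact run is followed when the environment appends only what is shown. In any run, the number of unread $b$'s rises by at least one at an increment, falls by at most one at a decrement, is $0$ at a test, and does not fall otherwise. So it satisfies the domination principle. This settles $k\ge4$.

\emph{Three counters in a stream with signals $a,b,c$.} We keep $z$ in another stream, as above. The counters $x,y,h$ are kept in three consecutive \emph{fields}, where the value $n$ is written $a(ba)^nc$. A pass begins by showing the six signals of $acacac$. It ends by reading $acacac$ and testing the stream.

An operation on $x$, $y$ or $h$ is a \emph{rotation}. For each field in turn, the script reads a word $a(ba)^nc$ and shows $a(ba)^{n+\delta}c$, where $\delta$ is the nominal effect on that counter. It requires $n=0$ for a test and $n\ge1$ for a decrement. Finite control suffices, since each pair $ba$ can be shown as soon as it is read. Again exact runs can be followed.

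Now take any accepting run of the script and consider one pass. The stream has no unread signal at the final test, and it had none at the previous test or at the start. So everything appended between these two moments is read. The script reads exactly as many $c$'s as it shows. Consecutive shown signals differ, so each $\kw{show}\,c$ appends a word that ends in $c$. It follows that no other $c$ is appended.

Hence the $r$-th field read in the pass is the word appended after the $(r-1)$-th shown $c$, up to the $r$-th. It has at least as many $b$'s as the $r$-th field shown. Annotate each of $x,y,h$, at each point of the pass, with the number $n$ found at the next reading of its field. These numbers satisfy the domination principle. This remains so across passes, since the last reading in a pass finds $0$. Thus $\A_M$ has an accepting run.\qed
\end{proof}

Finally, exact verification is expensive already for one input.

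\begin{proposition}\label{prop:hard}
Let the signals be part of the instance. For stream programs with one input and one output, verification of current-value safety formulas is $\mathbf F_{\omega^\omega}$-hard, hence not primitive recursive.
\end{proposition}

\begin{proof}
It is $\mathbf F_{\omega^\omega}$-hard to decide whether a finite automaton with one lossy channel can go from $(q_0,\varepsilon)$ to $(q_f,\varepsilon)$ \cite{CS08,Sch16}. Reverse the transitions, exchange sends and receives, and mirror the channel contents. The question becomes whether the new automaton can go from $(q_f,\varepsilon)$ to $(q_0,\varepsilon)$ when messages may be inserted in the channel.

We may assume that insertions occur at the tail. To see this, let each message enter at the earliest time at which it, or a message received after it, entered in the given run. Sent messages keep their times, and all messages now enter in the order in which they are received.

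The script uses the messages and a separator $\natural$ as signals. It first shows and reads $\natural$. It then simulates sending $m$ by showing $m$ and $\natural$, and receiving $m$ by reading $m$ and $\natural$. In state $q_0$ it may test the stream and accept. The environment realizes an insertion of $m$ by appending $m\natural$. Conversely, erasing all separators from a run of the script gives a run with insertions. Now apply Lemma~\ref{lem:script}(2), whose formula is a safety formula.\qed
\end{proof}

\section{Conclusions and Future Work}

We have studied finite-control \tccp{} programs without internal streams, in environments that may extend the inputs by arbitrary finite words. For specifications without hiding, verification has a sound and complete proof method. It is decidable for safety formulas and for one input stream. For current-value formulas and inputs with at least two signals, the only other decidable cases are two and three binary inputs.

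The abstract diagnosis of \cite{CTV13,CTV14} covers programs outside our class, at the price of completeness. Theorem~\ref{th:frontier} shows that any terminating method must pay this price already for a sequential program with one binary and one ternary input. Valencia \cite{Val05} obtains exact decidability results for the locally independent fragment of the related calculus \textit{ntcc}, with restricted negation. That calculus does not carry the store from one instant to the next, so the backlog studied here does not arise.

Several of our tools come from the theory of faulty machines. The saturation in Lemma~\ref{lem:post} is the usual well-quasi-order argument \cite{AJ96,FS01}, run forwards. Channels and counters with insertion errors, and the $\Pi^0_1$ bound for recurrence with such counters, are studied in \cite{CFP96,OW06,DL09}. In our setting every signal must be written at a definite instant as part of a finite word, which is why modes are needed. Proving liveness by bounding the number of rounds is the idea of $k$-liveness for finite-state systems \cite{CS12}. The closest threshold result that we know concerns boundedness of reset nets, which is decidable with two resettable places and undecidable with three \cite{DJS99}. To our knowledge, decidability of recurrence with three incrementing counters is new.

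Our procedure for three counters combines two semi-algorithms and gives no complexity bound. Finding one is a natural next step. It would also be useful to know which specifications with hiding, and which networks with internal streams, still admit a complete method.

\end{document}
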